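# Estimating the Largest Eigenvalue of a Covariance Matrix with Nonnegative Correlations from a Sublinear Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

From $n$ Gaussian observations, the largest eigenvalue of an arbitrary $d\times d$ covariance matrix can be estimated consistently only if $d/n\to0$. We show that this barrier disappears when the correlations are known to be nonnegative. With $n\le d$, and with no assumption on sparsity, rank, conditioning or eigengaps, consistent estimation in relative error is possible if and only if $\log(d/n)=o(\sqrt{\log d})$. For $n\le d/(\log d)^{250}$, the minimax error for the logarithm of the eigenvalue has order $\min\{s,s^2\}$, where $s=\log^2(d/n)/\log d$. Total positivity does not improve this rate.

We also find the sample size needed to test independence against nonnegative correlation matrices whose largest eigenvalue is at least a fixed $\lambda\ne2$. Its order is $d^{3/4}\sqrt{\log\log d}$ for $1<\lambda<2$ and $(d\log d)^{2/3}$ for $\lambda>2$. Under total positivity it is $(d\log d)^{2/3}$ for every fixed $\lambda>1$. The results are information-theoretic, as the procedures use exhaustive search over subsets.

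## 1 INTRODUCTION

The largest eigenvalue of a covariance matrix is the variance of the first principal component and the spectral norm of the matrix. It is hard to estimate in high dimensions. When $d$ is proportional to $n$, a population eigenvalue can exceed all the others by a constant factor without being reliably detectable (Baik et al., 2005; Onatski et al., 2013). The usual remedy is to assume sparsity or a small effective rank.

In finance, psychometrics and biology, one often knows instead that the variables are positively correlated. Yan et al. (2025) build this knowledge into a penalized covariance estimator, and argue that it is a less restrictive prior than total positivity ($\mathrm{MTP}_2$). Their guarantee is a Frobenius rate that comes from sparsity and a minimum signal strength. Spectral accuracy appears only in their experiments. This leaves two questions. Does nonnegativity alone make any spectral inference possible that is impossible without it? And what is lost by assuming it in place of $\mathrm{MTP}_2$?

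We answer both questions for the largest eigenvalue in the Gaussian model. The contributions are as follows.

- We give an estimator that is consistent over all covariance matrices with nonnegative entries whenever $\log(d/n)=o(\sqrt{\log d})$. It rests on a dichotomy. A nonnegative leading eigenvector is either nearly sparse, or has enough overlap with the all-ones vector for a short Krylov sequence to find its eigenvalue.

- We prove a matching lower bound for $n\le d/(\log d)^{250}$, which holds even under $\mathrm{MTP}_2$. For a fixed accuracy $\varepsilon\in(0,1]$ and large $d$, the necessary and sufficient sample size is therefore
$$d\exp\{-\Theta(\varepsilon^{1/4}\sqrt{\log d})\}.$$

- We determine the sample size for testing independence against correlation matrices with largest eigenvalue at least a fixed $\lambda\neq2$. Here the two notions of positive dependence differ by a power of $d$, but only below $\lambda=2$:

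| Class | $1<\lambda<2$ | $\lambda>2$ |
|---|---|---|
| Unrestricted (known) | $d$ | $d$ |
| Nonnegative correlations | $d^{3/4}\sqrt{\log\log d}$ | $(d\log d)^{2/3}$ |
| $\mathrm{MTP}_2$ | $(d\log d)^{2/3}$ | $(d\log d)^{2/3}$ |

## 2 RELATED WORK

**Covariance Estimation under Positive Dependence.** Sign constraints on the precision matrix act as a regularizer (Slawski and Hein, 2015). Soloff et al. (2020) show that the $\mathrm{MTP}_2$ maximum likelihood estimator attains the rate $\sqrt{\log d/n}$ in a normalized symmetrized Stein loss, without sparsity. That loss does not control a single eigenvalue, and they show that the largest eigenvalue of the estimator can be badly biased. Yan et al. (2025) treat the larger class of nonnegative covariance matrices under sparsity.

**Structured Principal Components.** Berthet and Rigollet (2013) detect a sparse spike with the largest sparse eigenvalue, a statistic we also use. Montanari and Richard (2016) show that a nonnegative spike can be partially recovered below the usual spectral threshold. Theirs is the closest earlier result on the benefit of signs. It concerns a rank-one signal in isotropic noise with $d\asymp n$, whereas our covariance matrix has an arbitrary spectrum.

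**Spectral Inference from Few Samples.** Kong and Valiant (2017) estimate the distribution of the population eigenvalues from $o(d)$ samples in Wasserstein distance, which does not detect individual outliers. Kong and Valiant (2018) use unbiased estimates of forms $\beta^\top\Sigma^j\beta$ in regression. We combine such estimates with the Chebyshev acceleration familiar from the Lanczos method (Kuczyński and Woźniakowski, 1992).

**Testing for Correlation.** Without structure, testing the identity takes order $d$ samples (Cai and Ma, 2013). Arias-Castro et al. (2015) study positive correlations on prescribed families of sets, using sum and scan tests. Our $(d\log d)^{2/3}$ lower bound uses their type of alternative. Our $d^{3/4}\sqrt{\log\log d}$ lower bound uses an unbalanced rectangle, as in submatrix detection (Butucea and Ingster, 2013; Chhor and Knight, 2025). One of our tests counts exceedances in the manner of Donoho and Jin (2004). Our upper bounds cover every nonnegative alternative.

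**Lower Bound Techniques.** Moment matching is classical in functional estimation (Lepski et al., 1999; Wu and Yang, 2019), where the likelihood usually factorizes over coordinates. Ours does not. We use instead the principle that a holomorphic log-partition function is nearly determined by its first Taylor coefficients (Barvinok, 2016). We construct the holomorphic function by a Langevin diffusion with complex parameters (cf. Parisi, 1983), controlled by leave-one-out trajectories as in Ma et al. (2020).

## 3 NOTATION

We write $|x|$ for the Euclidean norm, $\|A\|_2$ and $\|A\|_{\mathrm F}$ for the spectral and Frobenius norms, and $A_{\mathcal I}$ for the principal submatrix on an index set $\mathcal I$. The all-ones vector is $\mathbf 1$, the indicator vector of $\mathcal I$ is $\mathbf 1_{\mathcal I}$, and $\mathbf e=\mathbf 1/\sqrt d$. The Chebyshev polynomial $T_L$ satisfies $T_L(\cos x)=\cos Lx$ and $T_L(\cosh x)=\cosh Lx$.

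Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, are universal unless stated otherwise. The symbol $o(\cdot)$ refers to $d\to\infty$. Throughout,
$$\gamma=d/n,\qquad \varphi(s)=\min\{s,s^2\}.$$

## 4 PROBLEM FORMULATION

We observe independent $x_1,\dots,x_n\sim N(0,\Sigma)$ in $\mathbb R^d$ and set $S=n^{-1}\sum_ix_ix_i^\top$. Let $\mathcal P$ be the class of positive definite matrices, and define
$$\mathcal N=\{\Sigma\in\mathcal P:\Sigma_{ij}\ge0\text{ for all }i,j\},\qquad
\mathcal M=\{\Sigma\in\mathcal P:(\Sigma^{-1})_{ij}\le0\text{ for all }i\ne j\}.$$
The class $\mathcal M$ corresponds to $\mathrm{MTP}_2$, and $\mathcal M\subset\mathcal N\subset\mathcal P$.

These classes are cones, so we measure relative error. The minimax error over a class $\mathcal C$ is
$$\mathcal E(\mathcal C)=\inf\Big\{\varepsilon:\ \text{some }\hat\lambda\text{ satisfies }\inf_{\Sigma\in\mathcal C}\mathbb P_\Sigma\Big(\Big|\log\frac{\hat\lambda}{\lambda_{\max}(\Sigma)}\Big|\le\varepsilon\Big)\ge\frac34\Big\}.$$
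It is known that $\mathcal E(\mathcal P)\to0$ only if $d/n\to0$. Section C.4 recalls the argument.

## 5 ESTIMATION ALGORITHM

### 5.1 A Dichotomy for the Leading Eigenvector

Let $\Sigma\in\mathcal N$ and $\lambda=\lambda_{\max}(\Sigma)$. By the Perron–Frobenius theorem, $\lambda$ has a unit eigenvector $v\ge0$. Put
$$w=\langle v,\mathbf e\rangle^2=\|v\|_1^2/d.$$

Let $\mathcal I$ index the $k$ largest entries of $v$. Every other entry is at most $\|v\|_1/k$, so $|v_{\mathcal I^c}|^2\le\|v\|_1^2/k=dw/k$. Since $\Sigma\succeq\lambda vv^\top$,
$$\lambda_{\max}(\Sigma_{\mathcal I})\ge\lambda(1-dw/k).\tag{1}$$

Thus, if $w$ is much smaller than $k/d$, some $k\times k$ submatrix nearly attains $\lambda$. Otherwise we use the spectral measure $\mu$ of $\Sigma$ at $\mathbf e$. It is supported on $[0,\lambda]$, has mass at least $w$ at $\lambda$, and has moments $m_j=\mathbf e^\top\Sigma^j\mathbf e$.

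### 5.2 The Estimator

About $\log d/\log\gamma$ of these moments can be estimated accurately, even when $n\ll d$. A Chebyshev polynomial of that degree then locates the right endpoint of $\mu$.

**Algorithm 1.** If $\gamma>d^{1/50}$, output $\hat\lambda=\operatorname{tr}S$. Otherwise:

1. Set $\ell=\log(\gamma\log d)$, $L=\lfloor\log d/(20\ell)\rfloor$ and $k=\lfloor n/\log^5d\rfloor$.
2. Compute $\hat\lambda_{\rm sp}=\max_{|\mathcal I|=k}\lambda_{\max}(S_{\mathcal I})$.
3. Form sample covariance matrices $S_1,\dots,S_L$ from disjoint batches of size $n_0=\lfloor n/L\rfloor$. Set $\hat m_0=1$ and $\hat m_j=\mathbf e^\top S_j\cdots S_1\mathbf e$.
4. Write $Q(x)=1+T_L(2x-1)=\sum_{j=0}^Lq_jx^j$. With the convention $\sup\emptyset=0$, compute
$$\hat\lambda_{\rm Kr}=\sup\Big\{t>0:\ \sum_{j=0}^Lq_j\hat m_jt^{-j}>3\Big\}.$$
5. Output $\hat\lambda=\max\{\hat\lambda_{\rm sp},\hat\lambda_{\rm Kr}\}$.

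The algorithm needs no information about $\Sigma$. Step 3 takes $O(nd)$ operations, while Step 2 is an exhaustive search.

## 6 ESTIMATION ERROR ANALYSIS

### 6.1 Technical Assumptions

We assume the Gaussian model of Section 4, with $1\le n\le d$ and $d$ larger than a universal constant. The only assumption on $\Sigma$ is membership in the stated class. Numerical constants have not been optimized.

### 6.2 Theoretical Results

**Theorem 1.** *For every $\Sigma\in\mathcal N$, with probability at least $3/4$, the output of Algorithm 1 satisfies*
$$\Big|\log\frac{\hat\lambda}{\lambda_{\max}(\Sigma)}\Big|\le C\,\varphi\Big(\frac{\log^2(\gamma\log d)}{\log d}\Big).$$

For example, if $d/n\geq 1$ is fixed, however large, the relative error is $O((\log\log d)^4/\log^2d)$. Without the sign assumption it does not tend to zero.

**Theorem 2.** *If $n\le d/(\log d)^{250}$, then*
$$\mathcal E(\mathcal M)\ge c\,\varphi\Big(\frac{\log^2\gamma}{\log d}\Big).$$

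The lower bound uses hidden groups of equicorrelated variables, each too large to be found by scanning. We show that the law of the data depends on the group strengths essentially only through their first $O(\log d/\log\gamma)$ power sums.

Since $\mathcal M\subset\mathcal N$, and $\log(\gamma\log d)\le2\log\gamma$ in the range of Theorem 2, the two bounds match.

**Corollary 3.** *If $n\le d/(\log d)^{250}$, then*
$$\mathcal E(\mathcal M)\asymp\mathcal E(\mathcal N)\asymp\min\Big\{\frac{\log^4(d/n)}{\log^2d},\ \frac{\log^2(d/n)}{\log d}\Big\}.$$

Solving Theorems 1 and 2 for $n$, and using $\log\log d=o(\sqrt{\log d})$, gives the next statement.

**Corollary 4.** *Let $\mathcal C$ be $\mathcal N$ or $\mathcal M$. Along any sequence with $n\le d\to\infty$, we have $\mathcal E(\mathcal C)\to0$ if and only if $\log(d/n)=o(\sqrt{\log d})$. For fixed $\varepsilon\in(0,1]$ and $d\ge d_0(\varepsilon)$, the least $n$ with $\mathcal E(\mathcal C)\le\varepsilon$ satisfies*
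$$d\,e^{-C\varepsilon^{1/4}\sqrt{\log d}}\le n\le d\,e^{-c\varepsilon^{1/4}\sqrt{\log d}}.$$

## 7 EXTENSIONS

### 7.1 Testing Independence

For testing, the savings are polynomial in $d$. Let $\Gamma$ be the correlation matrix of $\Sigma$, and consider
$$H_0:\ \Sigma\text{ is diagonal},\qquad H_1:\ \Sigma\in\mathcal C,\quad\lambda_{\max}(\Gamma)\ge1+\varepsilon.$$
On $\mathcal N$, the alternative is the same as $\|\Gamma-I\|_2\ge\varepsilon$. Let $n^\star(\mathcal C,\varepsilon)$ be the least $n$ for which some test has worst-case type I and type II errors summing to at most $1/2$. For fixed $\varepsilon$, one has $n^\star(\mathcal P,\varepsilon)\asymp d$.

**Theorem 5.** *Fix $\eta\in(0,1/2)$. For $d\ge d_0(\eta)$, with constants depending only on $\eta$:*

*(a) if $0<\varepsilon\le1-\eta$, then $n^\star(\mathcal N,\varepsilon)\asymp d^{3/4}\sqrt{\log\log d}\,/\varepsilon^2$;*

*(b) if $1+\eta\le\varepsilon\le1/\eta$, then $n^\star(\mathcal N,\varepsilon)\asymp(d\log d)^{2/3}$;*

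*(c) if $\eta\le\varepsilon\le1/\eta$, then $n^\star(\mathcal M,\varepsilon)\asymp(d\log d)^{2/3}$.*

The hardest alternative in (a) correlates a set of about $d^{1/2}$ variables with a set of about $d^{3/4}$ variables, with no correlation inside either set. Such a correlation matrix has largest eigenvalue below $2$, which explains the jump between (a) and (b). It is also excluded by total positivity.

### 7.2 Correlation Matrices and Known Signs

For $n\ge d^{49/50}$, Theorems 1 and 2 also hold with $\lambda_{\max}(\Gamma)$ as the target. For the upper bound, estimate the variances from half of the sample and use them to rescale the other half. The rescaled covariance matrix lies in $\mathcal N$. With probability $1-o(1)$, its largest eigenvalue is $\lambda_{\max}(\Gamma)(1+O(\sqrt{\log d/n}))$. For the lower bound, all variances in the construction of Section B are $1+O(d^{-1/2})$.

If known signs $\varsigma_i\in\{\pm1\}$ satisfy $\varsigma_i\varsigma_j\Sigma_{ij}\ge0$, the results for $\mathcal N$ apply after flipping the corresponding variables.

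## 8 CONCLUSION

Nonnegative correlations alone make the largest eigenvalue of a Gaussian covariance matrix estimable from a sublinear sample. Total positivity gives the same estimation rate for $n\le d/(\log d)^{250}$, but helps polynomially in detecting eigenvalues below $2$. We have not determined the exact estimation rate for larger $n$, the testing rate at $\varepsilon=1$, or what polynomial-time procedures can achieve.

## References

Arias-Castro, E., Bubeck, S., and Lugosi, G. Detecting positive correlations in a multivariate sample. *Bernoulli*, 21(1), 2015.

Baik, J., Ben Arous, G., and Péché, S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33(5), 2005.

Barvinok, A. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

Berthet, Q. and Rigollet, P. Optimal detection of sparse principal components in high dimension. *Annals of Statistics*, 41(4), 2013.

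Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

Bubeck, S., Eldan, R., and Lehec, J. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete & Computational Geometry*, 59(4), 2018.

Butucea, C. and Ingster, Y. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 19(5B), 2013.

Cai, T. T. and Ma, Z. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 19(5B), 2013.

Chhor, J. and Knight, P. Optimal community detection in dense bipartite graphs. arXiv preprint, 2025.

Donoho, D. and Jin, J. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32(3), 2004.

Kong, W. and Valiant, G. Spectrum estimation from samples. *Annals of Statistics*, 45(5), 2017.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

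Kuczyński, J. and Woźniakowski, H. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13(4), 1992.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Ma, C., Wang, K., Chi, Y., and Chen, Y. Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 20, 2020.

Montanari, A. and Richard, E. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Transactions on Information Theory*, 62(3), 2016.

Onatski, A., Moreira, M., and Hallin, M. Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics*, 41(3), 2013.

Parisi, G. On complex probabilities. *Physics Letters B*, 131, 1983.

Slawski, M. and Hein, M. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra and its Applications*, 473, 2015.

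Soloff, J., Guntuboyina, A., and Jordan, M. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.

Tanaka, H. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 9, 1979.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.

Yan, Y., Yang, Q., and Zhao, Z. Large covariance matrix estimation with nonnegative correlations. *AISTATS*, PMLR 258:3502–3510, 2025.

# Supplementary Materials

Sections A, B and C prove Theorems 1, 2 and 5, respectively.

We use the standard Gaussian covariance bound (Vershynin, 2018, Section 4.7), combined with a union bound over subsets. If $k\log d\lesssim n$, then with probability $1-o(1)$,
$$\|S_{\mathcal I}-\Sigma_{\mathcal I}\|_2\le C\|\Sigma_{\mathcal I}\|_2\sqrt{k\log d/n}\qquad\text{for all }|\mathcal I|\le 2k.\tag{2}$$

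## A PROOF OF THEOREM 1

By scale equivariance, assume $\lambda_{\max}(\Sigma)=1$.

**Lemma A.1.** *Let $\beta=1+(d+1)/n_0$. Then $\mathbb E\hat m_j=m_j$ and $\operatorname{Var}(\hat m_j)\le2\beta^j/d$.*

*Proof.* Unbiasedness follows from the independence of the batches. For a fixed symmetric $W$, Isserlis' formula gives
$$\mathbb E[S_jWS_j]=\Sigma W\Sigma+\frac{\Sigma W\Sigma+\operatorname{tr}(\Sigma W)\Sigma}{n_0}.$$
Let $W_j$ and $K_j$ be the second moment matrix and the covariance matrix of $S_j\cdots S_1\mathbf e$. Taking traces gives $\operatorname{tr}W_j\le\beta\operatorname{tr}W_{j-1}$, so $\operatorname{tr}W_j\le\beta^j$. Moreover,
$$K_j=\Sigma K_{j-1}\Sigma+\frac{\Sigma W_{j-1}\Sigma+\operatorname{tr}(\Sigma W_{j-1})\Sigma}{n_0}.$$
Hence $\|K_j\|_2\le\|K_{j-1}\|_2+2\beta^{j-1}/n_0$. Summing from $K_0=0$ gives $\|K_j\|_2\le2\beta^j/(d+1)$. ∎

*Proof of Theorem 1.* Suppose first that $\gamma>d^{1/50}$. We have $\operatorname{tr}S\ge v^\top Sv\sim\chi^2_n/n$ and $\mathbb E\operatorname{tr}S\le d$. Thus $0.01\le\operatorname{tr}S\le10d$ with probability at least $0.8$. The error is $O(\log d)$, which is the claimed order in this range.

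Now let $\gamma\le d^{1/50}$. Then $L\asymp\log d/\ell$ and $\max\{\beta,6\}\le\gamma\log d$, so $\max\{\beta,6\}^L\le d^{1/20}$. By Lemma A.1, Chebyshev's inequality and (2), with probability $1-o(1)$,
$$\max_{j\le L}|\hat m_j-m_j|\le d^{-1/4},\qquad
\Big|\hat\lambda_{\rm sp}-\max_{|\mathcal I|=k}\lambda_{\max}(\Sigma_{\mathcal I})\Big|\le\frac C{\log^2d}.$$
We work on this event. Define
$$w_0=\frac k{d\log^2d},\qquad x_\ast=\frac{\operatorname{arccosh}(4/w_0)}{2L},\qquad \Lambda=\cosh^2x_\ast.$$
Then $T_L(2\Lambda-1)=4/w_0$. Since $1/w_0\le2\gamma\log^7d$, we have $x_\ast\lesssim\ell^2/\log d$ and $\Lambda^L\le8/w_0\le d^{1/20}$.

The coefficients of $T_L(2x-1)$ alternate in sign, so $\sum_{j\ge1}|q_j|\le T_L(3)\le6^L$. Therefore, for every $t\ge1/\Lambda$,
$$\Big|\sum_jq_j\hat m_jt^{-j}-\int Q(x/t)\,d\mu(x)\Big|\le d^{-1/4}(6\Lambda)^L\le\frac12.\tag{3}$$

Since $Q\le2$ on $[0,1]$, (3) gives $\hat\lambda_{\rm Kr}\le1$. Hence $\hat\lambda\le1+C/\log^2d$. For the lower bound there are two cases.

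- If $w<w_0$, then (1) gives $\hat\lambda_{\rm sp}\ge1-C/\log^2d$.
- If $w\ge w_0$, then $Q\ge0$ on $[0,\infty)$ gives $\int Q(\Lambda x)\,d\mu(x)\ge w_0Q(\Lambda)\ge4$. By (3), $\hat\lambda_{\rm Kr}\ge1/\Lambda$.

Finally, $\log\Lambda\le\min\{x_\ast^2,2x_\ast\}$ and $\log^{-2}d\le\varphi(\ell^2/\log d)$. ∎

## B PROOF OF THEOREM 2

The error $\mathcal E(\mathcal M)$ is nonincreasing in $n$, and the claimed bound has order $\log d$ throughout the range $n\le\lceil d^{49/50}\rceil$. It therefore suffices to treat $(\log d)^{250}\le\gamma\le d^{1/50}$.

### B.1 Two Vectors with Equal Power Sums

**Lemma B.1.** *Let $L\ge1$ and $x_0>1$. There are two multisets of the same size $M\le4L^5T_L(x_0)$ whose power sums of orders $1,\dots,L$ agree. The first lies in $[-1,1]$ and contains $1$. The second consists of $x_0$ and points of $[-1,1]$.*

*Proof.* For $y\in[-1,1]$, let $\mathcal X_j(y)$ be the multiset of the $j$ points $\cos((\arccos y+2\pi i)/j)$, $0\le i<j$. The sum of $T_m$ over $\mathcal X_j(y)$ is $jT_{m/j}(y)$ if $j\mid m$, and is zero otherwise.

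Put $N=\lceil2L^3T_L(x_0)\rceil$. The first multiset consists of $1$ and of $N$ copies of each $\mathcal X_j(0)$, $j\le L$. The second consists of $x_0$ and of $N$ copies of each $\mathcal X_j(y_j)$. Their sums of $T_m$ agree if
$$m\,y_m=\frac{1-T_m(x_0)}N-\sum_{j\mid m,\ j<m}j\big(T_{m/j}(y_j)-T_{m/j}(0)\big).$$
Define $y_1,\dots,y_L$ by this recursion. Since $|T_r(y)-T_r(0)|\le r|\arcsin y|\le2r|y|$,
$$|y_m|\le\frac1{2L^3}+2\sum_{j\mid m,\ j<m}|y_j|.$$
As $2\sum_{r\ge2}r^{-3}<1/2$, induction gives $|y_m|\le(m/L)^3\le1$. So the construction is valid, and $M=1+NL(L+1)/2\le4L^5T_L(x_0)$. ∎

### B.2 The Priors

For the rest of Section B, set
$$R=\gamma^{1/25}\ge\log^{10}d,\qquad L=\Big\lceil\frac{4\log d}{\log R}\Big\rceil,\qquad p=R^{-5},\qquad\kappa=pd,\qquad\delta=\sqrt{n/\kappa}=R^{-10}.$$
Apply Lemma B.1 with $x_0=\cosh(\log R/(3L))$. Then $L^5\le R^{1/2}$ and $T_L(x_0)\le R^{1/3}$, so $M\le R$.

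Map both multisets by $x\mapsto(1+x)/2$. This gives $\theta,\theta'\in[0,\sqrt R]^M$ with equal power sums up to order $L$, and
$$\max_l\theta_l=1,\qquad\max_l\theta'_l=\theta_\ast:=\cosh^2\Big(\frac{\log R}{6L}\Big).$$

For $t\in[0,\infty)^M$, define a prior as follows. Independently assign each variable to group $l\in\{1,\dots,M\}$ with probability $p$ each, and to no group with probability $1-Mp$. Writing $\mathcal G_l$ for the groups, let
$$\Sigma=I+\sum_{l=1}^M\frac{t_l^2}\kappa\mathbf 1_{\mathcal G_l}\mathbf 1_{\mathcal G_l}^\top.$$
Inverting block by block shows that $\Sigma\in\mathcal M$. Let $P_t$ be the marginal law of the sample.

Arrange the sample as a $d\times n$ matrix $Y$ with rows $r_i\in\mathbb R^n$. Under $P_t$, we can write $r_i=z_i+t_lb_l^\ast$ if $i\in\mathcal G_l$, and $r_i=z_i$ if $i$ is in no group. Here $z_i\sim N(0,I_n)$ and $b_l^\ast\sim N(0,I_n/\kappa)$ are all independent.

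For $b\in\mathbb C^{n\times M}$ with columns $b_l$, write $tb$ for the matrix with columns $t_lb_l$. A dot denotes the bilinear product, without conjugation. For an $n\times M$ matrix $a$, define
$$y_{il}(a)=a_l\cdot r_i-\tfrac12a_l\cdot a_l,\qquad F(y)=1+p\sum_{l=1}^M(e^{y_l}-1),\qquad V(a)=\sum_{i=1}^d\log F(y_i(a)).$$
The density of $P_t$ with respect to pure noise is
$$Z(t)=\mathbb E_b\,e^{V(tb)},$$
where $b$ has independent $N(0,1/\kappa)$ entries. We localize this integral to the data-dependent convex set
$$\mathcal K=\{b\in\mathbb C^{n\times M}:\ \|b\|_{\mathrm F}\le R^{-5},\ |b_l\cdot r_i|\le R^{-5}\text{ for all }i,l\},$$
and put $Z_{\mathcal K}(t)=\mathbb E_b[e^{V(tb)}1_{\{b\in\mathcal K\}}]$.

### B.3 Approximate Analyticity of the Log-Likelihood

**Lemma B.2.** *With $P_\theta$-probability $1-o(1)$, there is a holomorphic function $\Psi$ on $\{t\in\mathbb C^M:\|t\|_\infty<R\}$ with the following properties. It is invariant under permutations of the coordinates, it satisfies $|\Psi|\le d$, and for all real $t$ in its domain,*
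$$|\log Z_{\mathcal K}(t)-\log Z_{\mathcal K}(0)-\Psi(t)|\le1/d.$$

*Proof.* Throughout, $t$ ranges over the closed polydisc $\|t\|_\infty\le R$.

*Step 1: the posterior drift is a contraction.* Let $\bar r=d^{-1}\sum_ir_i$. With probability $1-o(1)$,
$$\max_l|b_l^\ast|\le2\delta,\qquad\max_i|r_i|\le2\sqrt n,\qquad|\bar r|\le3\delta,\qquad\|Y^\top Y/d-I\|_2\le C\delta.\tag{4}$$
The first three bounds follow from Gaussian norm concentration. For the last, $Y$ differs from the noise matrix by at most $2\delta\sqrt d$ in Frobenius norm. The singular values of the noise matrix are $\sqrt d(1+O(\gamma^{-1/2}))$, and $\gamma^{-1/2}=o(\delta)$. The deterministic estimates below assume (4).

Let $G=\nabla V/\kappa$. Its columns are
$$G_l(a)=\frac1d\sum_{i=1}^d\psi_l(y_i(a))\,(r_i-a_l),\qquad\psi_l(y)=\frac{e^{y_l}}{F(y)}.\tag{5}$$
For $a\in R\mathcal K$ we have $|y_{il}|\le2R^{-4}$, so $G$ is holomorphic there and $\psi_l=1+O(R^{-4})$. The Jacobian of $\psi$ at $y_i$ is $J_i=\operatorname{diag}(\psi)-p\psi\psi^\top$. Since $Mp\le R^{-4}$, it satisfies $\|J_i-I\|_2\lesssim R^{-4}$.

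For directions $h,h'$ of unit Frobenius norm, put $\alpha_{il}=h_l\cdot(r_i-a_l)$, and define $\alpha'$ likewise. Differentiating (5) gives
$$h'\cdot DG(a)[h]=\frac1d\sum_i\alpha_i'^\top J_i\alpha_i-\sum_l\Big(\frac1d\sum_i\psi_l(y_i)\Big)h'_l\cdot h_l.$$
We have $\|\alpha-Yh\|_{\mathrm F}\le R^{-4}\sqrt d$, and similarly for $\alpha'$. By (4), each of the two terms therefore equals $h'\cdot h+O(R^{-4})$. They cancel to that order, so $G$ is $CR^{-4}$-Lipschitz on $R\mathcal K$. Also, $\|G(0)\|_{\mathrm F}=\sqrt M|\bar r|\lesssim R^{1/2}\delta$.

Put $H_t(b)=t\,G(tb)$, and let $H_t^{(i)}$ be the same map with the $i$-th summand of (5) omitted. For $b,b'\in\mathcal K$, we obtain
$$\begin{aligned}
\|H_t(b)-H_t(b')\|_{\mathrm F}&\le\tfrac12\|b-b'\|_{\mathrm F},&\qquad\|H_t(0)\|_{\mathrm F}&\lesssim R^{3/2}\delta,\\
\|H_t(b)-H_{t'}(b)\|_{\mathrm F}&\le\tfrac12\|t-t'\|_\infty,&\|H_t(b)-H_t^{(i)}(b)\|_{\mathrm F}&\lesssim R^{3/2}\sqrt n/d.
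\end{aligned}\tag{6}$$

*Step 2: the complex diffusion stays in $\mathcal K$.* Let $B$ be an independent standard Brownian motion in $\mathbb R^{n\times M}$, and let $\tau_0=10\log d$. Consider
$$db=(-b+H_t(b))\,d\tau+\sqrt{2/\kappa}\,dB,\qquad b(0)=0.\tag{7}$$
Write $b=U+D$, where $U(\tau)=\sqrt{2/\kappa}\int_0^\tau e^{-(\tau-u)}dB(u)$. Then $D$ solves the pathwise equation
$$D(\tau)=\int_0^\tau e^{-(\tau-u)}H_t(U(u)+D(u))\,du.\tag{8}$$
Let $D^{(i)}$ solve (8) with $H_t^{(i)}$ in place of $H_t$, and set it to zero beyond its maximal interval of existence. It is a function of $B$ and $(r_j)_{j\ne i}$, so it is independent of $z_i$.

Fix a product grid of mesh $1/d$ for $(\tau,t)$, with $\tau\in[0,\tau_0]$, that includes $\tau=0$. It has $\exp(O(R\log d))$ points. Consider two events.

- Every entry of $U$, and every $U_l\cdot r_i/|r_i|$, is at most $R/\sqrt\kappa$ in absolute value on $[0,\tau_0]$.
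- At every grid point, $|D_l^{(i)}\cdot z_i|\le R^2|D_l^{(i)}|$ for all $i,l$.

The first concerns at most $2dM$ scalar Ornstein–Uhlenbeck processes, and fails with probability $O(dM\tau_0e^{-cR^2})$. By independence, the second fails with probability at most $\exp(O(R\log d)-R^4/4)$. The total is below $d^{-10}$.

Suppose both events hold. Then $\|U\|_{\mathrm F}\le R^{3/2}\delta$ and $|U_l\cdot r_i|\le2R\delta$. Let $\tau_1\le\tau_0$ be the largest time up to which $U+D$ and all the $U+D^{(i)}$ stay in $\mathcal K$, for every $t$. On $[0,\tau_1]$, (6) and (8) give
$$\|D\|_{\mathrm F}+\|D^{(i)}\|_{\mathrm F}\lesssim R^{3/2}\delta,\qquad\|D-D^{(i)}\|_{\mathrm F}\lesssim R^{3/2}\sqrt n/d.\tag{9}$$
They also show that $D$ is $1$-Lipschitz in $\tau$ and in $t$. At a grid point with $\tau\le\tau_1$,
$$|D_l\cdot r_i|\le|D_l^{(i)}\cdot z_i|+2\delta|D_l^{(i)}|+2\sqrt n\,|D_l-D_l^{(i)}|\lesssim R^{7/2}\delta.$$
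Moving off the grid costs $O(\sqrt n/d)$. By (9), the same bound holds for $|D_l^{(j)}\cdot r_i|$ for all $i,j$.

Thus, along all these trajectories, every quantity in the definition of $\mathcal K$ is $O(R^{7/2}\delta)=o(R^{-5})$. The trajectories stay uniformly away from the boundary of $\mathcal K$, so by continuity $\tau_1=\tau_0$.

Given the data, let $\Omega$ be the set of Brownian paths for which the solution of (7) stays in $\mathcal K$ on $[0,\tau_0]$ for every $t$. By Markov's inequality, with $P_\theta$-probability $1-o(1)$, both (4) and $\mathbb P_B(\Omega^c)\le d^{-5}$ hold. Fix such data.

*Step 3: construction of $\Psi$.* Define
$$g_l(t,b)=\partial_{t_l}V(tb)=\kappa\,b_l\cdot G_l(tb),\qquad A_l(t)=\mathbb E_B\big[1_\Omega\,g_l(t,b(\tau_0;t))\big].$$
On $\mathcal K$, the function $g_l$ is bounded by $dR^{-5}$ and is $d$-Lipschitz in $b$. For each path in $\Omega$, the solution of (8) depends holomorphically on $t$. Hence $A_l$ is holomorphic.

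Permuting the coordinates of $t$ together with the columns of $B$ permutes the columns of the solution. Both $\Omega$ and the law of $B$ are invariant under column permutations. It follows that
$$\Psi(t)=\int_0^1\sum_{l=1}^Mt_lA_l(ut)\,du$$
is holomorphic and permutation invariant, with $|\Psi|\le MR\cdot dR^{-5}\le d$.

Now let $t$ be real. Let $\nu_t$ be the probability measure on $\mathcal K\cap\mathbb R^{n\times M}$ with density proportional to $\exp(-\kappa\|b\|_{\mathrm F}^2/2+V(tb))$. Then
$$\partial_{t_l}\log Z_{\mathcal K}(t)=\int g_l(t,b)\,d\nu_t(b).$$
A Langevin diffusion with Lipschitz drift, normally reflected in a convex body, has a unique strong solution and leaves the restricted Gibbs measure invariant (Tanaka, 1979; Bubeck et al., 2018). Let $\tilde b$ be the reflected version of (7), started from $\nu_t$ and driven by the same $B$.

On $\Omega$, the process $b$ lies in the convex body, so the reflection cannot increase $\|\tilde b-b\|_{\mathrm F}$. The first bound in (6) then gives $\|\tilde b(\tau_0)-b(\tau_0)\|_{\mathrm F}\le e^{-\tau_0/2}=d^{-5}$. Since $\tilde b(\tau_0)\sim\nu_t$,
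$$|\partial_{t_l}\log Z_{\mathcal K}(t)-A_l(t)|\le d\cdot d^{-5}+d\,\mathbb P_B(\Omega^c)\le2d^{-4}.$$
Integrating along the segment from $0$ to $t$ completes the proof. ∎

### B.4 Completion of the Proof

Expand $\Psi=\sum_m\Psi_m$ into homogeneous polynomials. Each $\Psi_m$ is symmetric, so for $m\le L$ it is a polynomial in the first $L$ power sums. Hence $\Psi_m(\theta)=\Psi_m(\theta')$ for $m\le L$.

Cauchy's estimate, applied to $\zeta\mapsto\Psi(\zeta t)$, gives $|\Psi_m(t)|\le d(\|t\|_\infty/R)^m$. Therefore
$$|\Psi(\theta)-\Psi(\theta')|\le2d\sum_{m>L}R^{-m/2}\le4/d.$$
By Lemma B.2, $Z_{\mathcal K}(\theta')\ge e^{-6/d}Z_{\mathcal K}(\theta)$ with $P_\theta$-probability $1-o(1)$.

By Bayes' formula, $Z_{\mathcal K}(\theta)/Z(\theta)=\mathbb P(b^\ast\in\mathcal K\mid Y)$ under $P_\theta$. With probability $1-o(1)$, we have $\|b^\ast\|_{\mathrm F}\le2\sqrt M\delta$ and $|b_l^\ast\cdot r_i|\le2R\delta+4\delta^2$ for all $i,l$, and then $b^\ast\in\mathcal K$. So this ratio tends to one in probability.

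Since $Z(\theta')\ge Z_{\mathcal K}(\theta')$, we conclude that
$$\operatorname{TV}(P_\theta,P_{\theta'})=\mathbb E_\theta\Big(1-\frac{Z(\theta')}{Z(\theta)}\Big)_+=o(1).$$

With probability $1-o(1)$, all groups have size $\kappa(1+O(d^{-1/3}))$. Up to a factor $1+O(d^{-1/3})$, the largest eigenvalue is then $2$ under the first prior and $1+\theta_\ast^2\ge2\theta_\ast$ under the second. Moreover,
$$\log\theta_\ast=2\log\cosh\frac{\log R}{6L}\asymp\varphi\Big(\frac{\log^2\gamma}{\log d}\Big)\gg d^{-1/3}.$$
An estimator with error at most $\frac13\log\theta_\ast$ with probability $3/4$ would give a test between $P_\theta$ and $P_{\theta'}$ with both errors at most $1/4+o(1)$. This contradicts the total variation bound. ∎

## C PROOF OF THEOREM 5

In this section $h=\log\log d$, and constants may depend on $\eta$.

### C.1 Four Tests

We use three independent batches of size $n\ge d^{1/2}$. The first estimates the variances and is used to rescale the other two. With probability $1-o(1)$, the rescaled covariance matrix, again denoted $\Sigma$, has diagonal entries in $[1/2,2]$. We condition on the first batch and assume this event.

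Let $A$ be the off-diagonal part of $\Sigma$. Then $A\ge(\Gamma-I)/2\ge0$ entrywise. Let $\hat A,\hat A'$ be the off-diagonal parts of the sample covariance matrices of the other two batches. For $k$ with $k\log d\lesssim n$, consider the following conditions.

1. $\mathbf 1^\top A\mathbf 1\le Cd/\sqrt n$.
2. $|A\mathbf 1|^2\le Cd^{3/2}/n$.
3. $\|A_{\mathcal I}\|_2\le C\sqrt{k\log d/n}$ for all $|\mathcal I|\le2k$.
4. For every $\mathcal I$ of size $a$ and every unit vector $u\ge0$ supported in $\mathcal I$, fewer than $k$ indices $j\notin\mathcal I$ satisfy $(Au)_j>C\sqrt{h/n}$.

Condition 4 is used only when $a=\lceil\sqrt d\log d\rceil$, $k=\lceil d^{3/4}/\log d\rceil$ and $n\ge d^{3/4}\sqrt h$.

**Lemma C.1.** *For a large universal $C$, there is a test with type I error at most $0.2$ that rejects with probability at least $0.8$ whenever one of the conditions in use fails.*

*Proof.* We give one test of level $0.05$ for each condition, and reject if any of them rejects. It suffices that each has power $0.8$ when its condition is the first to fail. Below, $x\sim N(0,\Sigma)$.

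*Condition 1.* The statistic $\mathbf 1^\top\hat A\mathbf 1$ averages $n$ copies of $(\mathbf 1^\top x)^2-|x|^2$. Its mean is $\mathbf 1^\top A\mathbf 1$. Since $\|\Sigma\|_{\mathrm F}\le\mathbf 1^\top\Sigma\mathbf 1$, its standard deviation is $O((d+\mathbf 1^\top A\mathbf 1)/\sqrt n)$. Chebyshev's inequality gives the test.

*Condition 2.* Use $\langle\hat A\mathbf 1,\hat A'\mathbf 1\rangle$, which has mean $|A\mathbf 1|^2$. The vector $\hat A\mathbf 1$ averages copies of $(\mathbf 1^\top x)x-x\circ x$, where $\circ$ is the entrywise product. The covariance matrix $K$ of one copy satisfies
$$K\preceq4(\mathbf 1^\top\Sigma\mathbf 1)\Sigma+4\,\Sigma\circ\Sigma.$$
Under Condition 1, $\|\Sigma\|_{\mathrm F}^2\le2\cdot\mathbf 1^\top\Sigma\mathbf 1\le6d$, so $\|K\|_{\mathrm F}\lesssim d^{3/2}$. The variance of the statistic is
$$\frac{2(A\mathbf 1)^\top K(A\mathbf 1)}n+\frac{\|K\|_{\mathrm F}^2}{n^2}\lesssim|A\mathbf 1|^2\frac{d^{3/2}}n+\frac{d^3}{n^2}.$$
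Chebyshev's inequality applies again.

*Condition 3.* Use the maximum of $u^\top\hat Au$ over unit vectors with at most $2k$ nonzero entries. Under $H_0$, it is $O(\sqrt{k\log d/n})$ by (2). Under the alternative, take the Perron vector $u$ of a violating submatrix. Then $u^\top\hat Au$ has mean $\|A_{\mathcal I}\|_2$ and standard deviation $O((1+\|A_{\mathcal I}\|_2)/\sqrt n)$.

*Condition 4.* Let $r_j\in\mathbb R^n$ hold the observations of variable $j$ in the second batch. Put $\tau=\sqrt{12h/n}$. Let $\pi_0$ be the probability that the first coordinate of a uniform unit vector in $\mathbb R^n$ exceeds $\tau$. Then $\pi_0\le e^{-n\tau^2/2}=\log^{-6}d$.

For $|\mathcal I|=a$ and a unit vector $\omega\in\operatorname{span}\{r_i:i\in\mathcal I\}$, let
$$N(\mathcal I,\omega)=\#\{j\notin\mathcal I:\langle\omega,r_j\rangle>\tau|r_j|\}.$$
Reject if some $N(\mathcal I,\omega)\ge(d-a)\pi_0+k/4$.

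Under $H_0$, condition on the rows in $\mathcal I$. The remaining $r_j/|r_j|$ are independent and uniform, and the half-spaces involved have VC dimension at most $a+1$. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For counts over at most $d$ i.i.d. points and a class with growth function $\mathbb S$, it states that with probability $1-\zeta$, uniformly over the class,
$$N-\mathbb EN\le2\sqrt{N\log(4\mathbb S(2d)/\zeta)}.$$
Take $\zeta=d^{-a-1}$ and a union bound over $\mathcal I$. With probability $1-o(1)$, every count satisfies
$$N-(d-a)\pi_0\lesssim\sqrt{d\pi_0\,a\log d}+a\log d=o(k).$$

Now suppose Conditions 1–3 hold and $(\mathcal I,u)$ violates Condition 4. By Condition 3, $u^\top\Sigma u\in[1/2,3]$. For $j\notin\mathcal I$, the correlation $\rho_j$ between variable $j$ and $u^\top x$ satisfies $\rho_j\asymp(Au)_j$ and $0\le\rho_j\le1/2$.

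Let $\xi\in\mathbb R^n$ hold the standardized observations of $u^\top x$, and take $\omega=\xi/|\xi|$. Condition on $\xi$. With probability $1-o(1)$, we have $n/2\le|\xi|^2\le2n$. Each $r_j$ is a positive multiple of $\rho_j\xi+(1-\rho_j^2)^{1/2}g_j$, where $g_j$ is standard Gaussian and independent of $\xi$.

Adding a nonnegative multiple of $\omega$ to a vector cannot decrease its cosine with $\omega$. So every $j\notin\mathcal I$ is counted with probability at least $\pi_0$. For large $C$, each violating index is counted with probability at least $3/4$. The conditional mean of $N(\mathcal I,\omega)$ is therefore at least $(d-a)\pi_0+k/2$.

The vectors $g_j$ and $g_{j'}$ have cross-covariance $\varrho I_n$ with $|\varrho|\lesssim A_{jj'}+\rho_j\rho_{j'}$. By Gebelein's inequality, functions of them have correlation at most $|\varrho|$. Since $\sum_j\rho_j\lesssim\mathbf 1^\top Au\le|A\mathbf 1|$, the conditional variance of the count is
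$$O(d+\mathbf 1^\top A\mathbf 1+|A\mathbf 1|^2)=O(d)=o(k^2).$$
Hence the test rejects with probability $1-o(1)$. ∎

### C.2 Upper Bound in (a)

Take $a$ and $k$ as in Condition 4, and suppose all four conditions hold. Split a unit Perron vector of $A$ as $v=u+v'+v''$. Here $u$ holds the $a$ largest entries, $v'$ the next $k-a$, and $v''$ the rest. Then
$$\|A\|_2\le(u+v')^\top A(u+v')+2v''^\top A(v'+v'')+2v''^\top Au.$$

The first term is $O(d^{3/8}/\sqrt n)$ by Condition 3.

For the second, the entries of $v''$ are at most $k^{-1/2}$ and those of $v'+v''$ are at most $a^{-1/2}$. So it is at most $2\cdot\mathbf 1^\top A\mathbf 1/\sqrt{ak}=O(d^{3/8}/\sqrt n)$.

In the third term, the exceptional indices of Condition 4 number fewer than $k$. They contribute $O(d^{3/8}/\sqrt n)$ by Condition 3. By the Cauchy–Schwarz inequality and Condition 2, the other indices contribute at most
$$2\big(C\sqrt{h/n}\;\mathbf 1^\top Au\big)^{1/2}\le2\big(C\sqrt{h/n}\;|A\mathbf 1|\big)^{1/2}\lesssim h^{1/4}d^{3/8}/\sqrt n.$$

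Thus $\|A\|_2\lesssim h^{1/4}d^{3/8}/\sqrt n$. Under $H_1$, however, $\|A\|_2\ge\varepsilon/2$. So some condition fails once $n\ge C'd^{3/4}\sqrt h/\varepsilon^2$, and Lemma C.1 gives the test.

### C.3 Upper Bounds in (b) and (c)

Put $A_0=\Gamma-I$ and $\lambda=\lambda_{\max}(\Gamma)$, and fix a small $\zeta>0$. Take $k=\lceil c'n/\log d\rceil$ with $c'$ small, and then $n=\lceil C'(d\log d)^{2/3}\rceil$ with $C'$ large. Conditions 1 and 3 then imply
$$\mathbf 1^\top A_0\mathbf 1\le\zeta k,\qquad\|(A_0)_{\mathcal I}\|_2\le\zeta\quad\text{for }|\mathcal I|\le k.$$
By Lemma C.1, it suffices to show that these bounds contradict $H_1$ when $\zeta$ is small in terms of $\eta$.

Split a unit Perron vector of $\Gamma$ as $v=v'+v''$, where $v'$ holds the $k$ largest entries. Both $v'^\top A_0v'$ and $v''^\top A_0v''$ are at most $\zeta$. Since $\Gamma\succeq0$,
$$\lambda\le2v'^\top\Gamma v'+2v''^\top\Gamma v''\le2+4\zeta.$$
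This proves the upper bound in (b).

For (c), let $\Sigma\in\mathcal M$ and $K=\Gamma^{-1}$. For $i\ne j$ we have $K_{ij}\le0$ and $\Gamma_{ij}\le1$, so $\mathbf 1^\top K\mathbf 1\le\operatorname{tr}(K\Gamma)=d$. Hence
$$\frac{|A_0\mathbf 1|^2}\lambda\le(A_0\mathbf 1)^\top K(A_0\mathbf 1)=\mathbf 1^\top\Gamma\mathbf 1-2d+\mathbf 1^\top K\mathbf 1\le\mathbf 1^\top A_0\mathbf 1.$$
It follows that
$$\lambda-1\le\zeta+2v''^\top A_0v\le\zeta+2|A_0\mathbf 1|/\sqrt k\le\zeta+2\sqrt{\lambda\zeta}.$$
For small $\zeta$, this forces $\lambda<1+\eta$.

### C.4 Lower Bounds

It suffices to find a mixture of alternatives within total variation distance less than $1/2$ of $N(0,I)^{\otimes n}$. We bound the second moment of the likelihood ratio. We use two standard bounds for a hypergeometric variable $X$ with mean at most $m$:
$$\mathbb Ee^{xX}\le\exp(m(e^x-1))\quad(x\ge0),\qquad\mathbb P(X=j)\le(em/j)^j.$$

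*Part (a).* Let $a=\lfloor\sqrt d\rfloor$ and $b=\lfloor d^{3/4}/\sqrt h\rfloor$. Choose $\mathcal I$ of size $a$ uniformly from the first half of the variables, and $\mathcal J$ of size $b$ uniformly from the second half. With $u=\mathbf 1_{\mathcal I}/\sqrt a$ and $v=\mathbf 1_{\mathcal J}/\sqrt b$, set
$$\Sigma=I+\Delta,\qquad\Delta=\varepsilon(uv^\top+vu^\top).$$
This is a correlation matrix in $\mathcal N$ with largest eigenvalue $1+\varepsilon<2$.

Take an independent copy of the prior, marked by primes. Let $X=|\mathcal I\cap\mathcal I'|$ and $W=|\mathcal J\cap\mathcal J'|$. These are independent, with means at most $3$ and $3\sqrt d/h$. The second moment of the likelihood ratio is
$$\mathbb E\det(I-\Delta\Delta')^{-n/2}=\mathbb E\Big(1-\frac{\varepsilon^2XW}{ab}\Big)^{-n}\le\mathbb E\exp\Big(\frac{n\varepsilon^2XW}{\eta ab}\Big).$$
Suppose $n\varepsilon^2/\eta\le c\,d^{3/4}\sqrt h$ with $c\le1/4$. Integrating out $W$ and using $e^x-1\le xe^x$ bounds this by
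$$\mathbb E\exp\big(12cX\,e^{2chX/a}\big).$$

The event $X\le a/h$ contributes at most $\mathbb Ee^{36cX}\le\exp(3(e^{36c}-1))$, which tends to one as $c\to0$.

For $j>a/h$, we have $\mathbb P(X=j)\le d^{-j/3}$, while the integrand is at most $\exp(3j\sqrt{\log d})$. These terms sum to $o(1)$. Choosing $c$ small proves the lower bound in (a).

*Parts (b) and (c).* Let $\Sigma=I+\vartheta vv^\top$ for a random unit vector $v$. The data matrix is $\sqrt\vartheta\,vf^\top$ plus standard Gaussian noise, with $f\sim N(0,I_n)$. As $n\to\infty$, conditioning on $|f|^2\le2n$ changes its law by $o(1)$ in total variation. For the conditioned mixture, the second moment is
$$\mathbb E\exp\big(\vartheta\langle v,v'\rangle\langle f,f'\rangle\big)\le(1+o(1))\,\mathbb E\exp\big(n\vartheta^2\langle v,v'\rangle^2\big).\tag{10}$$
For $v$ uniform on $\{\pm d^{-1/2}\}^d$ and $2n\vartheta^2<d$, the last expectation is at most $(1-2n\vartheta^2/d)^{-1/2}$. This recovers the known lower bounds for $\mathcal P$.

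Now take $\vartheta=2/\eta$, $n=\lfloor c(d\log d)^{2/3}\rfloor$ and $k=\lceil10\vartheta^2n/\log d\rceil$. Let $v=\mathbf 1_{\mathcal J}/\sqrt k$ for a uniform set $\mathcal J$ of size $k$. Then $\Sigma\in\mathcal M$, and
$$\lambda_{\max}(\Gamma)=\frac{1+\vartheta}{1+\vartheta/k}\ge1+\frac1\eta.$$
The last expectation in (10) is $\mathbb Ee^{\beta W^2}$, where $\beta=n\vartheta^2/k^2$ and $W$ is hypergeometric with mean $m=k^2/d\to\infty$. We have $\beta m^2\lesssim\vartheta^6c^3$ and $\beta k\le(\log d)/10$.

The event $W\le10m$ contributes at most $e^{100\beta m^2}$, which tends to one as $c\to0$.

For the remaining values, the inequality $\beta j\le\frac12\log(j/(em))$ holds at $j=10m$ and at $j=k$ for large $d$. By concavity, it holds between them. These terms therefore sum to at most
$$\sum_{j>10m}(em/j)^{j/2}\le\sum_{j>10m}e^{-j/2}=o(1).$$
Choosing $c$ small proves the lower bound in (c). Since $\mathcal M\subset\mathcal N$, it also proves the lower bound in (b). ∎
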